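\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\EW}{\mathrm{EW}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Exact Efficiency of Proportional Allocation\\ with Budgets and Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much efficiency the \emph{proportional allocation mechanism} loses when agents have hard budgets and subadditive valuations. We prove that its Price of Anarchy (PoA) with respect to effective (liquid) welfare is \emph{exactly} $8/3$. The upper bound holds for any number of resources, for coarse correlated equilibria and for Bayesian Nash equilibria with independent types, even against the best randomized allocation. The lower bound uses pure equilibria with two agents and one resource. It refutes the bound $\phi+1\approx2.618$ stated by Christodoulou, Sgouritsa and Tang, and we show that $\phi+1$ is instead the exact PoA for subadditive valuations that are also star-shaped. We then consider all anonymous, strictly monotone, scale-free mechanisms that apply one rule to each resource and charge the agents their bids. For two agents, the best PoA in this class is exactly $7/3$, so proportional allocation is not optimal. For five or more agents, it is optimal among the members of the class in which an agent's share depends only on her fraction of the total bid.
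\end{abstract}

\section{Introduction}

A simple way to share bandwidth or processor time is to let every agent name a payment for each resource, and to split the resource in proportion to these payments. This is the \emph{proportional allocation mechanism} of Kelly~\cite{Kel97}. Agents bid strategically, and the resulting loss of welfare is measured by the Price of Anarchy (PoA). For concave valuations, the PoA of pure equilibria is $4/3$~\cite{JT04}. Christodoulou, Sgouritsa and Tang~\cite{CST} showed that subadditive valuations give a PoA of $2$, for coarse correlated as well as Bayesian Nash equilibria. They also showed that no scale-free mechanism does better, even with two agents.

Less is known when agents have budgets. The usual objective is then the \emph{effective} or \emph{liquid} welfare, which counts each agent's value only up to her budget~\cite{DP14,ST13}. For one resource and concave valuations, Caragiannis and Voudouris proved an upper bound of $2.78$ and a lower bound of $2$~\cite{CV14}, and later showed that $2$ is exact for pure equilibria~\cite{CV18}. In~\cite{CST} the upper bound is improved to $\phi+1\approx 2.618$, where $\phi$ is the golden ratio. The same bound is stated there for coarse correlated equilibria with many resources and subadditive valuations. This suggests that subadditivity has no price of its own under budgets. We ask whether that is so, and whether the optimality of the mechanism survives.

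Our main result is that the PoA with budgets and subadditive valuations is exactly $8/3\approx2.667$. The lower bound needs only two agents, one resource and pure equilibria, so the bound $\phi+1$ is false for this class. The proof in~\cite{CST} uses the inequality $v(\alpha x)\ge\alpha v(x)$ for an $\alpha\in(1/2,1)$, which does not follow from subadditivity. For subadditive valuations that satisfy this inequality for all $\alpha\in[0,1]$, which we call \emph{star-shaped}, we show that $\phi+1$ is exact.

Our upper bounds also cover settings that the earlier analyses left open. They hold for Bayesian Nash equilibria on any number of resources, with valuations and budgets that are private and independent across agents. Moreover, they compare the equilibrium with the best \emph{randomized} allocation. This matters because a lottery can spread a large value over many small budgets. As a consequence, when indivisible items are sold to subadditive agents by simultaneous lotteries, every such equilibrium obtains $3/8$ of the effective welfare of the best randomized assignment.

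The main tool is a new deviation. The known one~\cite{FFGL13,CST} samples the opposing bids once, and lets two copies of the agent jointly win her optimal bundle. Ours takes $r-1$ samples and bids, on each resource, in proportion to the reciprocal of the sum of their reciprocals. An exact identity shows that $r$ copies of the agent then win the bundle together, each at a fraction of the cost. The constant $8/3$ arises from balancing $r=2$ against $r=3$. Larger values of $r$ handle bundles that are worth much more than the budget.

Finally, we consider mechanisms that apply one anonymous, strictly monotone, scale-free rule to each resource and charge the bids. All of them have PoA at least $7/3$. For two agents this is attained by giving each agent a third of every resource and selling the last third proportionally. For $n\ge5$ agents, no such mechanism beats $8/3$ if an agent's share depends only on her fraction of the total bid. Without that restriction, we only locate the optimum for $n\ge3$ in the interval $[7/3,8/3]$.

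{\bf Related Work.}
Syrgkanis and Tardos~\cite{ST13} compared the \emph{social} welfare of equilibria of the proportional mechanism with the optimal effective welfare, which is a weaker kind of guarantee. For one resource, concave valuations and pure equilibria, Caragiannis and Voudouris~\cite{CV18} proved a lower bound of $2-1/n$ for a broad class of mechanisms, and designed two-agent mechanisms that beat the proportional one. We borrow two ideas from~\cite{CV14,CV18,CST}. In the upper bounds, agents whose value exceeds their budget are accounted for separately. In the lower bounds, one agent holds almost all of a resource although she needs almost none of it to reach her budget.

For simultaneous first and second price auctions, Azar, Feldman, Gravin and Roytman~\cite{AFGR17} obtained constant bounds for mixed and Bayesian equilibria with additive agents and sufficiently divisible items. Voudouris~\cite{Vou20} obtained a bound of $2$ for pure equilibria with conservative subadditive agents. Liaw, Mehta and Zhu~\cite{LMZ24} studied the randomized benchmark for additive value maximizers. Kroll, Sch\"afer and Tsikiridis~\cite{KST26} give further tight guarantees for auctions with budgets.

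\section{Preliminaries}

We have $n$ agents and $m$ divisible resources, each in unit supply. A \emph{bundle} is a vector in $[0,1]^m$. The valuation $v_i:[0,1]^m\to\mathbb R_{\ge0}$ of agent $i$ is Borel measurable and non-decreasing, with $v_i(\zero)=0$.

\begin{definition}
A valuation $v$ is \emph{subadditive} if $v(x+x')\le v(x)+v(x')$ whenever $x$, $x'$ and $x+x'$ are bundles. It is \emph{star-shaped} if $v(\alpha x)\ge\alpha v(x)$ for every bundle $x$ and every $\alpha\in[0,1]$.
\end{definition}

If $v$ is subadditive, then so is $\min\{v,c\}$ for every $c\ge0$. Also, for bundles $x^1,\dots,x^r$ and $o$,
\begin{equation}\label{eq:cover}
x^1+\dots+x^r\ge o\quad\Longrightarrow\quad v(x^1)+\dots+v(x^r)\ge v(o),
\end{equation}
because the bundles on the left can be shrunk until they sum to $o$.

In the proportional allocation mechanism, agent $i$ bids $b_{ij}\ge0$ on resource $j$, receives the share $x_{ij}=b_{ij}/\sum_kb_{kj}$, and pays $\sum_jb_{ij}$. Her utility is her value minus her payment. A resource with no positive bid may be divided in any fixed way.

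{\bf Budget Constraints.}
Agent $i$ has a budget $c_i\ge0$ and may only submit \emph{affordable} bids, those with $\sum_jb_{ij}\le c_i$. Her \emph{type} is $t_i=(v_i,c_i)$. In the Bayesian setting, types are drawn independently across agents. Under complete information they are fixed. The effective welfare of an allocation $x$, which may be random and may depend on the types, is defined as in~\cite{CV14,CST}:
\[
\EW(x)=\sum_i\E_{t_i}\Big[\min\big\{\E[v_i(x_i)\mid t_i],\,c_i\big\}\Big].
\]

{\bf Equilibria.}
Under complete information, a \emph{coarse correlated equilibrium} is a distribution over profiles of affordable bids such that no agent gains in expectation by switching to a fixed affordable bid. Pure Nash, mixed Nash and correlated equilibria are special cases. In a \emph{Bayesian Nash equilibrium}, each agent independently draws an affordable bid from a distribution that depends on her type, and no type gains by switching to a fixed affordable bid. We assume that expected bids are finite.

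In an equilibrium of either kind, $u_i(t_i)$ and $q_i(t_i)$ denote the expected utility and the expected payment of agent $i$ given her type. The \emph{prices} that she faces are $p_{ij}=\sum_{k\ne i}b_{kj}$. The distribution of $p_i=(p_{ij})_j$ does not depend on $t_i$.

{\bf Price of Anarchy (PoA).}
The PoA of a class of equilibria is the supremum of $\EW(o)/\EW(x)$ over all instances, all allocations $x$ produced by equilibria in the class, and all randomized, type-dependent allocations $o$. In~\cite{CV14,CST}, $o$ is a deterministic function of the types. Our lower bounds use deterministic $o$, so all our results hold under that definition too.

\section{Subadditive Valuations}\label{sec:sub}

This section proves that the pure, mixed, correlated, coarse correlated and Bayesian PoA all equal $8/3$.

\subsection{Upper bound}

We first isolate the accounting argument of~\cite{CV14,CST}. It applies to every mechanism in which agents pay their bids.

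\begin{lemma}\label{lem:sum}
Fix an equilibrium with allocation $x$, a randomized allocation $o$, and $\lambda\in(0,1)$. Let $W_i(t_i)=\min\{\E[v_i(o_i)\mid t_i],c_i\}$. Suppose that there are $y_i(t_i)\ge0$ with $\sum_i\E[y_i]\le\sum_i\E[q_i]$ such that $u_i\ge\lambda W_i-(1-\lambda)y_i$ for every agent and type. Then $\EW(x)\ge\lambda\,\EW(o)$.
\end{lemma}

\begin{proof}
The expected value of agent $i$ given her type is $u_i+q_i\ge\lambda W_i+(1-\lambda)(q_i-y_i)$. Her budget satisfies the same lower bound, since $c_i\ge W_i$ and $c_i\ge q_i$. Therefore
\[
\EW(x)=\sum_i\E[\min\{u_i+q_i,c_i\}]\ge\lambda\sum_i\E[W_i]+(1-\lambda)\sum_i\E[q_i-y_i]\ge\lambda\,\EW(o).\qedhere
\]
\end{proof}

It remains to study a single agent. Let $v$ be a valuation, $c$ a budget, and $p$ a random non-negative price vector with finite mean. Call $(v,c,p)$ \emph{$u$-bounded} if every bid vector $a$ with $\sum_ja_j\le c$ satisfies
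\[
\E_p\left[v\left(\Big(\frac{a_j}{a_j+p_j}\Big)_j\right)\right]-\sum_ja_j\le u,
\]
where $0/0=0$. The bid $a=\zero$ shows that $u\ge0$. In an equilibrium, $(v_i,c_i,p_i)$ is $u_i(t_i)$-bounded. The next lemma says that if $u$ is small, then valuable bundles must be expensive.

\begin{lemma}\label{lem:dev}
Let $v$ be subadditive and let $(v,c,p)$ be $u$-bounded. For every bundle $o$ and every integer $r\ge2$ with $v(o)\le r(c+u)/2$,
\[
o\cdot\E[p]\ \ge\ (r-1)\Big(\frac{v(o)}r-u\Big).
\]
\end{lemma}

\begin{proof}
Adding $\varepsilon>0$ to every price preserves $u$-boundedness, and we can let $\varepsilon\to0$ at the end. So assume that all prices are positive. Write $V=v(o)$. Let $G$ be the event $o\cdot p\le(r-1)c$, and let $\gamma=\Pr[G]$. If $\gamma=0$ we are done, because $V/r-u\le c$. Otherwise put $z=\E[o\cdot p\mid G]$.

Draw $p^1,\dots,p^r$ independently from the distribution of $p$ conditioned on $G$. For $l=1,\dots,r$ define
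\[
H^l_j=\Big(\sum_{k\ne l}\frac1{p^k_j}\Big)^{-1},\qquad a^l_j=o_jH^l_j,\qquad x^l_j=\frac{a^l_j}{a^l_j+p^l_j}.
\]
The harmonic mean is at most the arithmetic mean, so
\[
\sum_ja^l_j\le\frac1{(r-1)^2}\sum_{k\ne l}o\cdot p^k.
\]
Hence the bid $a^l$ is always affordable, and its expected cost is at most $z/(r-1)$. Since $o_j\le1$,
\[
\sum_{l=1}^rx^l_j\ \ge\ o_j\sum_{l=1}^r\frac{H^l_j}{H^l_j+p^l_j}\ =\ o_j\sum_{l=1}^r\frac{1/p^l_j}{\sum_{k=1}^r1/p^k_j}\ =\ o_j.
\]
By~\eqref{eq:cover} and symmetry, $\E[v(x^1)]\ge V/r$.

Now let the agent bid $a^1$ against an independent draw of $p$. The bid $a^1$ is independent of $p^1$. So, conditioned on $G$, her bundle is distributed as $x^1$. Averaging the $u$-boundedness condition over $a^1$ gives
\[
u\ \ge\ \frac{\gamma V}r-\frac z{r-1}.
\]
Consequently,
\[
o\cdot\E[p]\ \ge\ \gamma z+(1-\gamma)(r-1)c\ \ge\ (r-1)\Big(\frac{\gamma^2V}r-\gamma(u+c)+c\Big).
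\]
As $2V/r\le u+c$, the last expression is non-increasing in $\gamma\in[0,1]$. Its value at $\gamma=1$ is the claimed bound.
\end{proof}

For a bundle with $v(o)\le c$ and $y=o\cdot\E[p]$, the cases $r=2$ and $r=3$ read $u\ge v(o)/2-y$ and $u\ge v(o)/3-y/2$. Weights $1/4$ and $3/4$ combine them into $u\ge\frac38v(o)-\frac58y$, which is what Lemma~\ref{lem:sum} needs. A lottery, however, may draw its value from rare bundles that are worth far more than $c$. The cases $r=2,3$ of the lemma need not apply to these bundles. We show that larger values of $r$ make up for this with no loss in the constant.

\begin{lemma}\label{lem:lottery}
Let $v$ be subadditive and let $(v,c,p)$ be $u$-bounded. For every random bundle $o$,
\[
u\ \ge\ \frac38\min\{\E[v(o)],c\}-\frac58\,\E[o]\cdot\E[p].
\]
\end{lemma}

\begin{proof}
We may assume that $\E[v(o)]=c$. Indeed, if $\E[v(o)]<c$, we lower $c$, which preserves $u$-boundedness. If $\E[v(o)]>c$, we replace $o$ by $\zero$ with a suitable probability, which does not increase $\E[o]$. A $0$-bounded triple is $u$-bounded for every $u>0$, so it suffices to treat $u>0$. After dividing $v$, $c$ and $p$ by $u$, we have $u=1$. We must show that $\E[o]\cdot\E[p]\ge(3c-8)/5$, which is trivial unless $c>8/3$.

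Put $d=(c+1)/2$ and $\ell_r(V)=(r-1)(V/r-1)$. By Lemma~\ref{lem:dev}, every fixed bundle $w$, with $V=v(w)$ and $y=w\cdot\E[p]$, satisfies
\begin{equation}\label{eq:lines}
y\ge\ell_r(V)\qquad\text{for every integer }r\ge2\text{ with }V\le rd.
\end{equation}
We will find an affine function $L(V)=sV-\kappa$ such that $L(c)\ge(3c-8)/5$ and $y\ge L(V)$ for every bundle $w$. Taking the expectation over $w=o$ then proves the lemma. The following table defines $s$ and $\kappa$, and records two quantities that are used below.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|cc}
 & s&\kappa&(\frac43-2s)d-2+\kappa&(\frac{11}{12}-s)d\\\hline
8/3<c\le5& c/10& c/5&(3c-8)(5-c)/30&\ge143/120\\
5<c\le6&1/2&1&(c-5)/6&\ge5/4\\
c>6&3/5&8/5&(c-5)/15&\ge133/120
\end{array}
\]
For the last entry of the first row, note that $(\frac{11}{12}-\frac c{10})\frac{c+1}2$ is concave in $c$ and takes the values $143/120$ and $5/4$ at the endpoints. In the three rows, $L(c)-(3c-8)/5$ equals $(c-4)^2/10$, $(6-c)/10$ and $0$, so it is non-negative.

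Suppose that $V\le2d$. Then $y\ge\max\{0,\ell_2(V),\ell_3(V)\}$. In the first two rows $L=2s\,\ell_2$ with $0\le 2s\le1$, and in the third row $L=\frac25\ell_2+\frac35\ell_3$. Hence $y\ge L(V)$.

Suppose that $V>2d$, and let $k\ge2$ be the integer with $kd<V\le(k+1)d$. The slope of $\ell_{k+1}$ is at least $2/3>s$. So~\eqref{eq:lines} gives
\[
y-L(V)\ \ge\ \ell_{k+1}(kd)-L(kd)\ =\ \frac{k^2d}{k+1}-k-skd+\kappa\ =:\ F(k).
\]
By the table, $F(2)=(\frac43-2s)d-2+\kappa\ge0$, and for every $k\ge2$,
\[
F(k+1)-F(k)=\Big(1-\frac1{(k+1)(k+2)}-s\Big)d-1\ \ge\ \Big(\frac{11}{12}-s\Big)d-1\ >\ 0.
\]
Thus $y\ge L(V)$ in this case too.
\end{proof}

\begin{theorem}\label{thm:upper}
With budgets and subadditive valuations, the proportional allocation mechanism has PoA at most $8/3$, both for coarse correlated equilibria and for Bayesian Nash equilibria with independent types.
\end{theorem}

\begin{proof}
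Fix an equilibrium and a randomized allocation $o$. Let $P_j=\E[\sum_kb_{kj}]$ and $y_i(t_i)=\sum_j\E[o_{ij}\mid t_i]\,P_j$. Since $\sum_io_{ij}\le1$, we have $\sum_i\E[y_i]\le\sum_jP_j=\sum_i\E[q_i]$. Apply Lemma~\ref{lem:lottery} to $(v_i,c_i,p_i)$ and to the distribution of $o_i$ given $t_i$. As $\E[p_{ij}]\le P_j$, we get $u_i\ge\frac38W_i-\frac58y_i$. Lemma~\ref{lem:sum} with $\lambda=3/8$ completes the proof.
\end{proof}

\subsection{Lower bound}

We construct a valuation for which the deviations with $r=2$ and $r=3$ are tight at the same time.

\begin{theorem}\label{thm:lower}
With budgets and subadditive valuations, the pure PoA of the proportional allocation mechanism is at least $8/3$, even for two agents and one resource.
\end{theorem}

\begin{proof}
Let $h(z)=\frac12+\frac z{1-z}$ for $z\in[0,1)$, and let $h(1)=\infty$. Agent $1$ has budget $3$. Her valuation is given by $v_1(0)=0$ and
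\[
v_1(x)=\min_{r\in\{1,2,\dots\}}r\,h(x/r)\qquad\text{for }x\in(0,1].
\]
It is non-decreasing. It is also subadditive, because the convexity of $h$ gives
\[
(r+r')\,h\Big(\frac{x+x'}{r+r'}\Big)\le r\,h(x/r)+r'h(x'/r').
\]
For every integer $r\ge2$,
\begin{equation}\label{eq:three}
r\,h(1/r)=\frac r2+\frac r{r-1}=3+\frac{(r-2)(r-3)}{2(r-1)}\ge3,
\end{equation}
so $v_1(1)=3$. Only the terms with $r\le6$ can attain the minimum, and hence $v_1$ is continuous on $(0,1]$.

Let $0<\varepsilon\le1/2$ and $M\ge(1+\varepsilon)^2/\varepsilon$. Agent $2$ has budget $1$ and valuation $v_2(x)=Mx$. We claim that the bids $(\varepsilon,1)$ form a pure equilibrium. If agent $1$ bids $b$, her value is at most $h(b/(1+b))=\frac12+b$, so her utility is at most $\frac12$. Equality holds for $b=\varepsilon$, since every term with $r\ge2$ is at least $1\ge\frac12+\varepsilon$. If agent $2$ bids $b\in[0,1]$, her utility $Mb/(b+\varepsilon)-b$ has derivative $M\varepsilon/(b+\varepsilon)^2-1\ge0$. So bidding her whole budget is a best response.

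The effective welfare of this equilibrium is $(\frac12+\varepsilon)+1$. Giving $1/M$ of the resource to agent $2$ and the rest to agent $1$ yields $v_1(1-1/M)+1$. As $\varepsilon\to0$, the ratio tends to $4/(3/2)=8/3$.
\end{proof}

\begin{remark}
For $\varepsilon=0.01$ and $M=1000$, the ratio is at least $3.996/1.51>2.64>\phi+1$. This contradicts the theorem on subadditive valuations in Section~5 of~\cite{CST} (we refer to the arXiv version of July 2015). The last step in the proof of the lemma of that section infers $v(\alpha o)\ge\alpha v(o)$ from subadditivity, and the theorem uses it with $\alpha=2/(\phi+1)$. For this $\alpha$, subadditivity gives only $v(\alpha o)\ge v(o)/2$. The step is valid for concave valuations, and it plays no role in the results of~\cite{CST} without budgets.
\end{remark}

\begin{remark}
The jump of $v_1$ at $0$ is inessential. The function $v_1$ is Lipschitz on $(0,1]$, since the term $r=1$ attains the minimum only if $x\le5/7$. For $K$ above the Lipschitz constant, $v_1(x+x')\le v_1(x)+Kx'$ whenever $x>0$. Hence $\min\{v_1(x),Kx\}$ is continuous and subadditive. For large $K$ it agrees with $v_1$ on $[\varepsilon/(1+\varepsilon),1]$, and it gives the same equilibrium and the same ratio.
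\end{remark}

\section{Star-Shaped Valuations}

The golden ratio is the right answer for subadditive valuations that are also star-shaped. This class contains the concave valuations of one resource and the maxima of non-negative linear functions. For coarse correlated equilibria and a deterministic benchmark, the upper bound below is what the argument of~\cite{CST} establishes. We extend it to Bayesian equilibria on many resources and to randomized benchmarks, and we show that it is tight.

\begin{theorem}
With budgets and valuations that are both subadditive and star-shaped, the PoA of the proportional allocation mechanism is exactly $\phi+1=\phi^2$. This holds for pure equilibria, for coarse correlated equilibria, and for Bayesian Nash equilibria with independent types.
\end{theorem}

\begin{proof}
We first show that Lemma~\ref{lem:dev} now holds for every \emph{real} $r\ge2$. In its proof, draw only $p^1$ and $p^2$, and use the bids $a^1_j=o_jp^2_j/(r-1)$ and $a^2_j=o_jp^1_j/(r-1)$, as in~\cite{CST}. They are affordable and have expected cost $z/(r-1)$. For $\alpha,\beta>0$, the Cauchy--Schwarz inequality gives
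\[
\frac\alpha{\alpha+(r-1)\beta}+\frac\beta{\beta+(r-1)\alpha}\ \ge\ \frac{(\alpha+\beta)^2}{(\alpha+\beta)^2+2(r-2)\alpha\beta}\ \ge\ \frac2r.
\]
Thus $x^1+x^2\ge2o/r$, and $\E[v(x^1)]\ge v(2o/r)/2\ge V/r$. The rest of that proof is unchanged.

Next we prove Lemma~\ref{lem:lottery} with $1/\phi^2$ and $1/\phi$ in place of $3/8$ and $5/8$. These constants also sum to $1$, so the upper bound then follows as in Theorem~\ref{thm:upper}. Normalize as before, so that $u=1$, $\E[v(o)]=c$ and $d=(c+1)/2$. We may assume that $c>\phi^2$. We need an affine $L$ with $y\ge L(V)$ for every bundle and with $L(c)\ge c/\phi-\phi=\ell_{\phi^2}(c)$.

Inequality~\eqref{eq:lines} now holds for real $r\ge 2$. For $V\ge2d$, the choice $r=V/d$ gives $y\ge\ell_{V/d}(V)=\ell_d(V)$. We also have the identity
\begin{equation}\label{eq:diff}
\ell_d(V)-\ell_\rho(V)=(d-\rho)\Big(\frac V{\rho d}-1\Big).
\end{equation}
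If $c\ge3$, take $L=\ell_\rho$ with $\rho=\min\{d,\phi^2\}\ge2$. Then $y\ge L(V)$ follows from~\eqref{eq:lines} when $V\le\rho d$, and from~\eqref{eq:diff} when $V>\rho d$. If $d<\phi^2$, then~\eqref{eq:diff} and $c<\phi^2d$ give $\ell_d(c)\ge\ell_{\phi^2}(c)$. So $L(c)\ge\ell_{\phi^2}(c)$ for either value of $\rho$.

If $c<3$, then $d<2$, and we take $L(V)=(1-1/d)(V-2)$. We have $L\le\max\{0,\ell_2\}$ and $L\le\ell_d$, so $y\ge L(V)$ both for $V\le2d$ and for $V\ge2d$. Since $\phi^2<c<3$,
\[
L(c)=\frac{(c-1)(c-2)}{c+1}>\frac14>\frac3\phi-\phi>\ell_{\phi^2}(c).
\]

For the lower bound, use the instance of Theorem~\ref{thm:lower} with
\[
v_1(x)=\phi^{-2}+\frac x{1-x}\quad\text{for }0<x\le\phi^{-2},\qquad v_1(x)=\phi^2x\quad\text{for }x\ge\phi^{-2}.
\]
The function $\phi^{-2}/x+1/(1-x)$ decreases up to $x=\phi^{-2}$, where it attains its minimum $\phi^2$. Hence $v_1(x)/x$ is non-increasing, so $v_1$ is star-shaped and subadditive. It also follows that $v_1(b/(1+b))\le\phi^{-2}+b$, with equality for $0<b\le1/\phi$. Thus $(\varepsilon,1)$ is again an equilibrium, and the ratio tends to $(\phi^2+1)/(\phi^{-2}+1)=\phi^2$.
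\end{proof}

\section{Scale-Free Mechanisms}

We return to general subadditive valuations, and ask whether another way of splitting the resources does better than $8/3$.

\begin{definition}
A mechanism for $n\ge2$ agents is \emph{regular} if the agents pay their bids, and each resource is divided according to the bids on it by the same rule $x:\mathbb R_{\ge0}^n\to[0,1]^n$, where $\sum_ix_i\le1$ and
\begin{itemize}
\item[(a)] multiplying all bids by a positive constant does not change the shares;
\item[(b)] permuting the bids permutes the shares in the same way;
\item[(c)] an agent's share is strictly increasing in her bid whenever some other bid is positive.
\end{itemize}
A regular mechanism is \emph{aggregative} if there is a function $f$ with $x_i(b)=f(b_i/\sum_kb_k)$ for all $b\ne\zero$.
\end{definition}

The proportional mechanism is aggregative. The scale-free class of~\cite{CST} is broader than ours, as it allows asymmetric and weakly monotone rules and non-linear payments.

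\subsection{Lower bounds}

Fix a regular mechanism and let $g(b)=x_1(b,1,0,\dots,0)$. For $u>0$, define $w_u(0)=0$ and
\[
w_u(x)=\inf\Big\{ru+\sum_{l=1}^rb_l\ :\ r\in\{1,2,\dots\},\ b_1,\dots,b_r\ge0,\ \sum_{l=1}^rg(b_l)\ge x\Big\}\qquad\text{for }x\in(0,1].
\]
This function is finite and non-decreasing. It is subadditive because two lists of bids can be concatenated.

\begin{lemma}\label{lem:generic}
For every $u>0$, the pure PoA of a regular mechanism with budgets, subadditive valuations and two resources is at least $(1+w_u(1))/(1+u)$.
\end{lemma}

\begin{proof}
Let $0<\varepsilon\le u$ and $x^*=x_2(\varepsilon,1,0,\dots,0)>0$. Agent $1$ has budget $w_u(1)$ and values only the first resource, according to $w_u$. Agent $2$ has budget $1$. She has value $2$ for a bundle that contains at least $x^*$ of the first resource, and value $1$ for every other non-zero bundle. This valuation is subadditive. Any further agents have zero valuations.

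Let agents $1$ and $2$ bid $\varepsilon$ and $1$ on the first resource, and let all other bids be $0$. Since $w_u(g(b))\le u+b$, agent $1$ cannot get utility above $u$. She gets exactly $u$, because $w_u(g(\varepsilon))=u+\varepsilon$: a list with one bid needs $b_1\ge\varepsilon$ by~(c), and a longer list costs at least $2u$. Agent $2$ has utility $1$. Any other affordable bid puts less than $1$ on the first resource, so by~(c) it gives her value at most $1$. Hence the profile is an equilibrium, and its effective welfare is $u+\varepsilon+1$. Giving the first resource to agent $1$ and the second to agent $2$ yields $w_u(1)+1$. Now let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:mechanisms}
With budgets and subadditive valuations, every regular mechanism has pure PoA at least $7/3$. Every aggregative mechanism for $n\ge5$ agents has pure PoA at least $8/3$.
\end{theorem}

\begin{proof}
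Consider bids $b_1,\dots,b_r$ with $\sum_lg(b_l)\ge1$. By~(c), $g(b)<1$ for all $b$, so $r\ge2$.

For the first claim take $u=2$. By~(a) and~(b), $x_2(b,1,0,\dots,0)=g(1/b)$, so $g(b)+g(1/b)\le1$ for every $b>0$. Suppose that $r=2$ and $b_1+b_2<2$. Then $b_1b_2<1$, so some $b$ satisfies $b>b_1$ and $1/b>b_2$. This gives $g(b_1)+g(b_2)<1$, a contradiction. Therefore $2r+\sum_lb_l\ge6$ for $r=2$, and the same is obvious for $r\ge3$. So $w_2(1)\ge6$, and Lemma~\ref{lem:generic} gives $7/3$.

For the second claim take $u=1/2$. By Lemma~\ref{lem:generic}, it suffices to show that $r/2+\sum_lb_l\ge3$. This is obvious for $r\ge6$, so let $2\le r\le5\le n$. Put $s_l=b_l/(1+b_l)$, so that $g(b_l)=f(s_l)$. By~(c), $f$ is strictly increasing on $[0,1)$. If $\sum_ls_l<1$, choose $s'_l\in(s_l,1)$ with $\sum_ls'_l=1$. Feasibility at the bid profile $(s'_1,\dots,s'_r,0,\dots,0)$ gives $\sum_lf(s_l)<\sum_lf(s'_l)\le1$, a contradiction. Hence $\sum_ls_l\ge1$. Since $s/(1-s)$ is convex and increasing, $\sum_lb_l\ge r/(r-1)$, and~\eqref{eq:three} finishes the proof.
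\end{proof}

\subsection{An optimal mechanism for two agents}

The first bound of Theorem~\ref{thm:mechanisms} leaves room for a third of each resource to be free. Accordingly, let two agents pay their bids and receive
\begin{equation}\label{eq:thirds}
x_{ij}=\frac13+\frac13\cdot\frac{b_{ij}}{b_{1j}+b_{2j}},
\end{equation}
with an equal split if both bids are $0$. This mechanism is regular.

\begin{theorem}
For two agents with budgets and subadditive valuations, mechanism~\eqref{eq:thirds} has PoA exactly $7/3$, which is optimal among regular mechanisms. This holds for pure equilibria, for coarse correlated equilibria, and for Bayesian Nash equilibria with independent types.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mechanisms}, only the upper bound remains. Fix an equilibrium, an agent $i$ and her type. Let $V_i=\min\{v_i(\one),c_i\}$, and let $y_i=\sum_j\E[p_{ij}]$ be the expected payment of the other agent. A bid of zero earns at least $\one/3$, so $u_i\ge V_i/3$ by~\eqref{eq:cover}.

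Next, follow the proof of Lemma~\ref{lem:dev} with $r=2$, $o=\one$ and the valuation $\min\{v_i,c_i\}$. Its hypothesis holds because $V_i\le c_i+u_i$. Raising prices still cannot increase the agent's shares. The two bids are $a^1=p^2$ and $a^2=p^1$, and under~\eqref{eq:thirds} the bundles that they win against $p^1$ and $p^2$ sum to $\one$. The proof uses nothing else about the allocation rule, so it gives $u_i\ge V_i/2-y_i$.

With weights $3/7$ and $4/7$, the two inequalities give $u_i\ge\frac37V_i-\frac47y_i$. For every randomized allocation we have $V_i\ge W_i$, and $y_1+y_2=\E[q_1]+\E[q_2]$. Lemma~\ref{lem:sum} with $\lambda=3/7$ completes the proof.
\end{proof}

\section{Indivisible Items}

For indivisible items, the choice of benchmark is crucial. Take one item and $n$ agents, each with value $n$ and budget $1$. Every deterministic assignment has effective welfare at most $1$, while the uniform lottery has effective welfare $n$~\cite{LMZ24}. Theorem~\ref{thm:upper} gives a constant guarantee against the stronger benchmark. In the \emph{simultaneous lottery} mechanism, agents pay their bids, and item $j$ goes to agent $i$ with probability $b_{ij}/\sum_kb_{kj}$, independently across items. The inner expectation in the definition of $\EW$ includes these draws.

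\begin{theorem}
Suppose that agents have budgets and normalized, monotone, subadditive valuations over sets of items. In the simultaneous lottery mechanism, every coarse correlated equilibrium, and every Bayesian Nash equilibrium with independent types, obtains at least $3/8$ of the effective welfare of every randomized assignment.
\end{theorem}

\begin{proof}
For such a set function $f$, let $v(x)=\E[f(\{j:U_j\le x_j\})]$, where the $U_j$ are independent and uniform on $[0,1]$. The set $\{j:U_j\le x_j+x'_j\}$ is the union of $\{j:U_j\le x_j\}$ and $\{j:x_j<U_j\le x_j+x'_j\}$. These two sets have expected values $v(x)$ and $v(x')$, so $v$ is subadditive. It is also non-decreasing, and it agrees with $f$ on integral bundles. Expected values and payments in the lottery game are therefore those of a proportional allocation game with subadditive valuations, in which every randomized assignment is a randomized allocation. The claim follows from Theorem~\ref{thm:upper}.
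\end{proof}

\end{document}
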